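\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage{algpseudocode,algorithm}
\usepackage{hyperref}

\title{Sharp convergence guarantees for softmax aggregation\\ in blockchain based federated learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tw}{\tilde w}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\qed}{\hfill$\blacksquare$\medskip}

\begin{document}
\maketitle

\begin{abstract}
Softmax aggregation combines the models of $K$ workers with weights that decay exponentially in their validation losses. Wu and Klabjan proved that it converges for strongly convex objectives, honest workers with iid data, and validation errors that decay exponentially in time. Their bound does not improve with $K$. We prove a bound for convex objectives that covers every temperature, non-iid data, inexact validators, and up to $K-1$ malicious workers. For iid data, constant parameters, and validation errors not exceeding the temperature, we prove a matching lower bound. This determines the worst-case long-run error up to a universal constant. In particular, the unmodified rule has linear speedup in $K$, but one malicious worker can make it diverge. Lowering the temperature restores convergence, and no fixed temperature gives both robustness and speedup. For honest workers we also remove convexity and allow permanently biased validators. Linear speedup then holds if the gradient noise has more than two moments, while with only two moments there can be a linear slowdown.
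\end{abstract}

\section{Introduction}
In federated learning (FL), workers train on private data and their models are periodically merged \cite{FL}. Blockchain based FL carries out the merge without a trusted server, so it favors deterministic rules that every participant can recompute. The SABFL framework of Wu and Klabjan \cite{WK} uses such a rule. Validators report a loss for each submitted model, and a miner averages the models using the softmax of the negative losses as weights.

Theorem 1 of \cite{WK} shows that a weighted average of the squared gradient norms tends to zero. It has four limitations. Its noise term does not decrease with the number of workers. It requires validation errors of order $2^{-r}$ in block $r$. It requires convexity and iid data. Finally, it assumes that all workers are honest, although the rule is intended as a defense. The first limitation comes from Jensen's inequality, which bounds the loss of the aggregate by the average loss of the workers and so discards the cancellation of their noise. Recovering the cancellation is not routine, because the weights depend exponentially on that same noise, and the noise is only assumed to have a variance.

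We replace Jensen's inequality by a different comparison. For a convex loss, deleting the linear part of the loss from the softmax weights can only make the aggregate worse (Proposition \ref{key}). The weights that remain are bounded and can be compared with uniform weights.

The paper makes three contributions. First, we prove a five-term bound for softmax aggregation at any temperature (Theorem \ref{main}). In the setting of \cite{WK}, with $K$ workers and $E$ local steps, it improves the leading noise term by a factor of order $KE$. It also covers non-iid data and any number of malicious workers short of all of them. Second, we show that for iid data all five terms are necessary (Theorem \ref{lower}). Third, for honest workers we obtain linear speedup without convexity and without accurate validators (Theorem \ref{general}), and we show that a variance bound alone does not suffice for this (Proposition \ref{slow}).

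Section \ref{related} reviews earlier work. Section \ref{framework} gives the setting and the upper bounds, Section \ref{lowersec} gives the lower bounds, and Section \ref{conclusion} concludes. The proofs are in the Appendix.

\section{Related Works}\label{related}
The closest work is \cite{WK}, whose proof reduces the aggregate to a single worker and then applies the local SGD analysis of Zhou and Cong \cite{kavg}. Guo et al.\ \cite{guo} earlier used Boltzmann weights in parallel SGD, with a temperature that interpolates between averaging and selecting the best worker. Ben Mansour et al.\ \cite{mansour} analyze weights that depend on the clients' own losses, for strongly convex objectives with bounded gradients. Their variance term is not divided by the number of clients, and they have no malicious clients. To our knowledge, neither linear speedup nor a matching lower bound was known for the rule of \cite{WK}.

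Validation losses are also the basis of Zeno \cite{zeno} and of the methods of Molodtsov et al.\ \cite{bant}. Their method Bant evaluates one loss per submission, as softmax aggregation does. With $h$ honest workers and $R$ rounds, the leading term of its bound on the squared gradient norm scales as $\sqrt{K/(hR)}$. For exact validation and iid data, where both analyses apply, Corollary \ref{rates} removes the factor $\sqrt{K/h}$. Their method AutoBant reaches $1/\sqrt{hR}$, but it minimizes the validation loss over all mixtures of the submissions in every round. We do not match that rate under attack, and Corollary \ref{tradeoff} shows the obstruction for softmax aggregation. Without validation, malicious workers and non-iid data together force an error floor \cite{bucketing,ruan}. Accurate validators are what allows us to avoid it.

For uniform weights, linear speedup is well understood \cite{stich,woodworth,glasgow}, and the first two terms of our bound are the usual ones. Our lower bound for the second term uses the piecewise quadratic of Woodworth et al.\ \cite{woodworth} and the iterate bias identified by Glasgow et al.\ \cite{glasgow}. The skewed two-point noise used for the third term is familiar from the study of clipping bias \cite{clip}. The effect of temperature on exponential weights has also been studied in statistical aggregation \cite{lecue,hrw}. There the candidates are fixed and the losses are random, whereas our candidates are random iterates.

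\section{Framework}\label{framework}
\subsection{Softmax Aggregation}
Let $F:\mathbb{R}^n\to\mathbb{R}$ be the population loss, with $F^*=\inf F>-\infty$, and let there be $K\ge2$ workers. Algorithm \ref{alg} is the learning procedure of SABFL with an inverse temperature $\beta_r>0$. The rule of \cite{WK} is the case $\beta_r=1$. Staking and rewards play no role in the analysis. Table \ref{notations} collects the notation. The letters $c,C$ denote positive universal constants that may change from line to line.

\begin{algorithm}[h]
\caption{Softmax aggregation}\label{alg}
\begin{algorithmic}
\State Choose $\tw^0$
\For{block $r=1,2,\dots$}
  \State Each honest worker $i$ starts at $\tw^{r-1}$, takes $E$ SGD steps with learning rate $\alpha_r$
  \State \quad and batch size $B_r$, and submits the result $w_i^r$
  \State Each other worker $i$ submits an arbitrary vector $w_i^r$
  \State The miner combines the validators' reports on $w_i^r$ into a score $\hat F_i^r$
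  \State The miner sets $\tw^r=\sum_{i=1}^K p_i^rw_i^r$, where $p_i^r=\exp(-\beta_r\hat F_i^r)/\sum_{j=1}^K\exp(-\beta_r\hat F_j^r)$
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{table}[h]
\centering
\begin{tabular}{c|l}
\hline
Symbol & Meaning\\ \hline
$h$ & Number of workers guaranteed to be honest\\
$\varepsilon_r$ & Accuracy of the scores in block $r$\\
$\eta_r=E\alpha_r$ & Total step length in block $r$\\
$\sigma_r^2=M/B_r$ & Variance bound for a batch gradient\\
$v_r=\alpha_r\sigma_r^2+\eta_r\zeta^2$ & Spread of the honest models per unit step length\\
$\Delta=F(\tw^0)-F^*$ & Initial gap\\ \hline
\end{tabular}
\caption{Notation}\label{notations}
\end{table}

\subsection{Analysis}
\begin{assumption}\label{validator}
For all $i$ and $r$, $|\hat F_i^r-F(w_i^r)|\le\varepsilon_r$. The errors are otherwise arbitrary.
\end{assumption}
This holds for the mean of the reports if every validator is $\varepsilon_r$-accurate, as in \cite{WK}. It holds for the median if more than half of the validators are, whatever the others report.

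\begin{assumption}\label{workers}
A set $H_r$ of $h\ge1$ honest workers is fixed before the samples of block $r$ are drawn. Each $i\in H_r$ has a convex objective $F_i$ with $L$-Lipschitz gradient, and for all $w$
\[
F=\frac1h\sum_{i\in H_r}F_i,\qquad \frac1h\sum_{i\in H_r}\|\nabla F_i(w)-\nabla F(w)\|^2\le\zeta^2 .
\]
\end{assumption}

\begin{assumption}\label{noise}
Honest workers draw fresh independent samples. For worker $i$ and every $w$, $\Ex\nabla f(w;\xi)=\nabla F_i(w)$ and $\Ex\|\nabla f(w;\xi)-\nabla F_i(w)\|^2\le M$.
\end{assumption}

The other workers may collude and may see the honest submissions before choosing theirs. With iid data we have $\zeta=0$, and $H_r$ may change freely between blocks.

\begin{theorem}\label{main}
Let Assumptions \ref{validator}--\ref{noise} hold and let $L\eta_r\le1$ for all $r$. Then, for every $R$,
\begin{equation}\label{sum}
\sum_{r=1}^R\eta_r\Ex\|\nabla F(\tw^{r-1})\|^2\le 8\Delta+C\sum_{r=1}^R\eta_r\Psi_r .
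\end{equation}
Here, omitting the index $r$, a block with $\beta\varepsilon\le1$ has
\begin{equation}\label{psi}
\Psi=\underbrace{\frac{L\alpha\sigma^2}{h}}_{T_1}+\underbrace{L^2\alpha(E-1)v}_{T_2}+\underbrace{Lv\theta}_{T_3}+\underbrace{\frac{\beta\varepsilon^2\theta}{\eta}}_{T_4}+\underbrace{\frac{\log(K/h)}{\beta\eta}}_{T_5},\qquad \theta=\min\{1,\beta v\},
\end{equation}
and a block with $\beta\varepsilon>1$ has $\Psi=Lv+\varepsilon/\eta+T_5$.
\end{theorem}

The five terms account for averaged noise, local drift, bias of the softmax weights, validation error, and attacks.

The hypotheses of \cite[Theorem 1]{WK} are a special case, with $h=K$, $\zeta=0$, $\beta_r=1$ and $\varepsilon_r=O(2^{-r})$. Their step size conditions imply $L\eta_r\le1$. In the form \eqref{sum}, their bound has a noise term of at least $EL\alpha\sigma^2$. Ours is of order $L\alpha\sigma^2/K+O(\alpha^2)$, and it never exceeds $CL\alpha\sigma^2$.

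\begin{corollary}\label{rates}
Let Assumptions \ref{validator}--\ref{noise} hold with $B_r=B$, and put $S=M/(EB)+\zeta^2$.
\begin{enumerate}
\item[(i)] Let $F$ be $\mu$-strongly convex, $h=K$, $\zeta=0$, $\beta_r=\beta$, $\varepsilon_r=o(r^{-1/2})$ and $\eta_r=12/(\mu r+12L)$. Then $\hat w^R=\frac1R\sum_{r=R}^{2R-1}\tw^r$ satisfies
\[
\Ex F(\hat w^R)-F^*\le \frac{CM}{\mu KEBR}+o(1/R).
\]
\item[(ii)] Let $h\ge1$ and $\zeta$ be arbitrary. Use constant parameters $\eta=\min\{1/L,\sqrt{\Delta/(LSR)}\}$, $\beta\ge R\log K/\Delta$ and $\varepsilon\le\Delta/R$. Then
\[
\frac1R\sum_{r=1}^R\Ex\|\nabla F(\tw^{r-1})\|^2\le C\Big(\frac{L\Delta}{R}+\sqrt{\frac{L\Delta S}{R}}\Big).
\]
\end{enumerate}
\end{corollary}

By (i), the unmodified algorithm of \cite{WK} attains the rate of SGD run on the samples of all workers together, under a much weaker requirement on the validators. The rate in (ii) does not depend on the number of malicious workers and has no error floor.

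\subsection{Generalization}
For honest workers we can drop convexity and allow a validation bias that never vanishes.

\begin{assumption}\label{biased}
For all $i$ and $r$, $|\hat F_i^r-G_r(w_i^r)|\le\varepsilon_r$, where $G_r-F$ is $\Gamma$-Lipschitz.
\end{assumption}
For example, suppose each $f(\cdot;\xi)$ is a $\Gamma/2$-Lipschitz function plus a common regularizer. Then the empirical loss on any validation set, even a single example, qualifies with $\varepsilon_r=0$.

\begin{theorem}\label{general}
Let all workers be honest with $F_i=F$, where $F$ has $L$-Lipschitz gradient and need not be convex. Let Assumptions \ref{noise} and \ref{biased} hold, with $L\eta_r\le1/2$ and $\beta_r\varepsilon_r\le1$. Put $\Lambda=L+\beta\Gamma^2$. Then \eqref{sum} holds with
\begin{equation}\label{crude}
\Psi=K\Lambda\alpha\sigma^2+\beta\varepsilon^2/\eta .
\end{equation}
If also $\Ex\|\nabla f(w;\xi)-\nabla F(w)\|^{2+\delta}\le M_\delta$ for some $\delta\in(0,1]$ and all $w$, then \eqref{sum} holds with
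\begin{equation}\label{fine}
\Psi=\frac{L\alpha\sigma^2}{K}+L^2\alpha^2\sigma^2(E-1)+\beta\Lambda\alpha^2\sigma^4+\frac{\beta^2\varepsilon^2\sigma^2}{E}+K\Lambda(\beta\Lambda)^{\delta/2}\eta^{1+\delta}M_\delta .
\end{equation}
\end{theorem}

By \eqref{crude}, the weighted average of squared gradient norms tends to zero whenever $\beta_r=1$, $\sum\alpha_r=\infty$, $\sum\alpha_r^2/B_r<\infty$ and $\sum\varepsilon_r^2<\infty$. This is the limit statement of \cite[Theorem 1]{WK}, now without convexity or accurate validators. In \eqref{fine}, take $\varepsilon=0$ and $\alpha=\sqrt{K\Delta/(L\sigma^2ER)}$, with the other parameters fixed. The average squared gradient norm is then at most
\[
C\sqrt{\frac{L\Delta M}{KEBR}}+o(R^{-1/2}).
\]
The leading term has linear speedup and does not involve $\Gamma$.

\section{Lower Bounds}\label{lowersec}
\subsection{Design of Instances}
All our instances are one-dimensional, have iid data, and use the loss $f(w;\xi)=F(w)-\xi w$ with $F\ge0$, $\Ex\xi=0$ and $\Ex\xi^2\le M$. An instance also specifies the starting point, the validation errors and the attack. As in \cite[Theorem 1]{WK}, the modulus of strong convexity is not prescribed.

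\subsection{Results}
\begin{theorem}\label{lower}
Fix integers $K\ge2$, $1\le h\le K$ and $E,B\ge1$, and numbers $L,M,\alpha,\beta>0$ and $\varepsilon\ge0$ with $L\eta\le1$ and $\beta\varepsilon\le1$. There is a strongly convex instance satisfying Assumptions \ref{validator}--\ref{noise} with $\zeta=0$ on which Algorithm \ref{alg}, run with these parameters in every block, satisfies
\[
\liminf_{R\to\infty}\frac1R\sum_{r=1}^R\Ex\|\nabla F(\tw^{r-1})\|^2\ge c\,\Psi,
\]
where $\Psi$ is given by \eqref{psi}.
\end{theorem}

We call the left side the long-run error. By Theorems \ref{main} and \ref{lower}, its worst case lies between $c\Psi$ and $C\Psi$. For example, with honest workers, exact validators and $E=1$, it is of order
\[
L\alpha\sigma^2\min\{1,\ 1/K+\beta\alpha\sigma^2\}.
\]
Thus the full speedup holds exactly when $\beta\alpha\sigma^2=O(1/K)$. Robustness requires the opposite choice of $\beta$.

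\begin{corollary}\label{tradeoff}
Let $\varepsilon=\zeta=0$, $h<K$ and $L\eta\le1/K$. For every $\beta>0$, the worst-case long-run error is at least $cL\alpha\sigma^2$. For all sufficiently large $\beta$, it is at most $CL\alpha\sigma^2$.
\end{corollary}

Indeed, if $\beta\alpha\sigma^2\ge1$ then $T_3=L\alpha\sigma^2$. Otherwise $\log(K/h)\ge1/K$ gives $T_5\ge\alpha\sigma^2/(K\eta)\ge L\alpha\sigma^2$. The upper bound follows because $T_5\to0$ as $\beta\to\infty$. So one attacker reduces the guarantee to that of a single worker, at every temperature.

With $\beta=1$ and $\alpha_r\to0$, as in the example schedule of \cite{WK}, one attacker can even force divergence. Take $F(w)=w^2/2$, no noise, exact scores and $\tw^0\ge0$. The honest workers submit $y=(1-\alpha_r)^E\tw^{r-1}$, and the attacker submits $\sqrt{y^2+2}$. Then
\[
\tw^r=\Phi(y):=y+\frac{\sqrt{y^2+2}-y}{1+e(K-1)}.
\]
The map $\Phi$ is continuous and increasing on $[0,\infty)$, so a finite $\liminf\tw^r$ would be a fixed point of $\Phi$. There is none, hence $\tw^r\to\infty$.

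Finally, the factor $K$ in \eqref{crude} is necessary.

\begin{proposition}\label{slow}
Let $K\ge2$, $E=B=1$, $\beta>0$ and $L\alpha\le1/2$, with honest workers and exact scores. For every $R$ there is a non-convex instance with $L$-Lipschitz gradient and $\Delta\le\beta^{-1}\log K$ such that $\Ex\|\nabla F(\tw^r)\|^2\ge cKL\alpha M$ whenever $1/(L\alpha)\le r\le R$.
\end{proposition}

\section{Conclusion}\label{conclusion}
We have determined the worst-case long-run error of softmax aggregation for convex objectives and iid data, up to a universal constant. At high temperature the rule averages noise as well as FedAvg does. At low temperature it withstands any number of malicious workers short of all of them, but loses the speedup. The lower bound covers constant parameters with $\beta\varepsilon\le1$. We do not claim that the dependence on $\zeta$, or the bound for $\beta\varepsilon>1$, is sharp. The non-convex results assume honest workers, and the constants are not optimized.

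\section*{Appendix}
When discussing one block we drop its index, condition on the past, and write $x=\tw^{r-1}$ and $x^+=\tw^r$. We set
\[
\bar w=\frac1h\sum_{i\in H}w_i,\quad m=\Ex\bar w,\quad g=\nabla F(m),\quad z_i=w_i-m,\quad \bar z=\bar w-m .
\]
For a random vector, $\Var$ denotes the expected squared distance from its mean.

\subsection*{A. Proof of Theorem \ref{main}}
We begin with the comparison that replaces Jensen's inequality.

\begin{proposition}\label{key}
Let $F$ be convex and differentiable, and let $b_i>0$. Let $y=\sum_ip_iw_i$ for the probability vector $p_i\propto b_ie^{-\beta F(w_i)}$. Put $Q(w)=F(w)-F(y)-\ip{\nabla F(y)}{w-y}$ and let $\pi_i\propto b_ie^{-\beta Q(w_i)}$ be a probability vector. Then $F(y)\le F(\sum_i\pi_iw_i)$.
\end{proposition}
\emph{Proof.} Let $\ell_i=\ip{\nabla F(y)}{w_i-y}$, so that $\pi_i\propto p_ie^{\beta\ell_i}$. Since $\ell e^{\beta\ell}\ge\ell$ for every real $\ell$, we have $\sum_ip_ie^{\beta\ell_i}\ell_i\ge\sum_ip_i\ell_i=0$. Convexity gives $F(\sum_i\pi_iw_i)\ge F(y)+\sum_i\pi_i\ell_i\ge F(y)$. \qed

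The next lemma combines the Gibbs variational principle with Pinsker's inequality.

\begin{lemma}\label{gibbs}
If $|\hat F_i-F(w_i)|\le\varepsilon'$ for all $i$, then every nonempty $N\subseteq\{1,\dots,K\}$ satisfies
\[
\sum_{i=1}^Kp_iF(w_i)\le\frac1{|N|}\sum_{i\in N}F(w_i)+\frac2\beta\log\frac K{|N|}+\min\{\beta\varepsilon'^2,2\varepsilon'\}.
\]
\end{lemma}
\emph{Proof.} Let $U$ and $U_N$ be uniform on all workers and on $N$. Put $k_1=\mathrm{KL}(p\|U)$ and $k_2=\mathrm{KL}(U_N\|U)=\log(K/|N|)$. The vector $p$ minimizes $\sum_i\pi_i\hat F_i+\mathrm{KL}(\pi\|U)/\beta$ over probability vectors $\pi$. Hence the difference of the two averages is at most $(k_2-k_1)/\beta+\varepsilon'\|p-U_N\|_1$. Now use $\|p-U_N\|_1\le\min\{2,\sqrt{2k_1}+\sqrt{2k_2}\}$ and $\varepsilon'\sqrt{2k}\le k/\beta+\beta\varepsilon'^2/2$. \qed

For a radius $\varrho>0$, define
\[
d_i=\min\{1,\|z_i\|/\varrho\}+\beta\varepsilon,\qquad \nu=\frac1h\sum_{i\in H}\|z_i\|,\qquad D=\frac1h\sum_{i\in H}d_i\|z_i\| .
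\]
Since $d_i$ is a nondecreasing function of $\|z_i\|$, Chebyshev's sum inequality gives $\frac\nu h\sum_Hd_i\le D$. Therefore, if numbers $a_i\ge0$ satisfy $\sum_Ha_i\ge ch$ and $|a_i-1|\le Cd_i$ on $H$, then
\begin{equation}\label{reweight}
\Big\|\frac{\sum_Ha_iw_i}{\sum_Ha_i}-\bar w\Big\|=\frac{\|\sum_H(a_i-1)(z_i-\bar z)\|}{\sum_Ha_i}\le CD .
\end{equation}
The main step is the following deterministic inequality.

\begin{lemma}\label{agg}
Let $F$ be convex with $L$-Lipschitz gradient. Suppose $\beta\varepsilon\le1$, $\beta L\varrho^2\le1$, and $\beta|\hat F_i-F(w_i)|\le d_i$ for all $i$. If $\nu\le\varrho$ or $\beta L\varrho^2=1$, then
\begin{equation}\label{aggineq}
F(x^+)\le F(m)+\ip g{\bar z}+C\Big(\|g\|D+LD^2+L\|\bar z\|^2+\frac{\log(K/h)}\beta\Big).
\end{equation}
\end{lemma}
\emph{Proof.} Note that $d_i\le2$.

\emph{Case 1: $\nu>\varrho$ and $\beta L\varrho^2=1$.} The inequality $t\min\{1,t/\varrho\}\ge t-\varrho/4$ gives $D\ge3\nu/4$. The set $N=\{i\in H:\|z_i\|\le2\nu\}$ has at least $h/2$ elements. By convexity, smoothness and Lemma \ref{gibbs} with $\varepsilon'=2/\beta$,
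\[
F(x^+)\le F(m)+2\|g\|\nu+2L\nu^2+\frac{2\log(2K/h)+4}\beta .
\]
This implies \eqref{aggineq}, because $1/\beta\le L\nu^2$ and $|\ip g{\bar z}|\le\|g\|\nu$.

\emph{Case 2: $\nu\le\varrho$.} Let $N=\{i\in H:\|z_i\|\le2\varrho\}$, so that $|N|\ge h/2$, and let $z_N$ be the mean of the $z_i$ over $N$. On $H\setminus N$ we have $d_i\ge1$ and $\|z_N\|\le\|z_i\|$. Thus
\[
\|z_N-\bar z\|=\frac1h\Big\|\sum_{H\setminus N}(z_N-z_i)\Big\|\le2D .
\]
Put $\Theta=F(m)+\ip g{z_N}$ and $u_i=e^{-\beta(\hat F_i-\Theta)}$, so that $p_i\propto u_i$. The mean of $\beta(\hat F_i-\Theta)$ over $N$ is at most $2\beta L\varrho^2+2\le4$. By Jensen's inequality, $\sum_Nu_i\ge Z_0:=he^{-4}/2$.

Let $I=N\cup\{i\in H:F(w_i)>\Theta\}$ and $y=\sum_Iu_iw_i/\sum_Iu_i$. On $I\setminus N$ we have $u_i\le e^2$, so
\[
\|y-m\|\le2\varrho+e^2h\nu/Z_0\le C\varrho .
\]
Apply Proposition \ref{key} to the points indexed by $I$, with $b_i=e^{-\beta(\hat F_i-F(w_i))}$. It gives $F(y)\le F(y')$, where $y'=\sum_Ha_iw_i/\sum_Ha_i$ and
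\[
a_i=b_ie^{-\beta(Q(w_i)-Q(m))}\ \text{ on } I,\qquad a_i=0\ \text{ on } H\setminus I .
\]
Since $Q\ge0$ and $\beta Q(m)\le\beta L\|y-m\|^2/2\le C$, all $a_i$ are at most $C$. Hence $|a_i-1|\le Cd_i$ on $H\setminus N$. On the ball of radius $2\varrho$ about $m$ we have $\beta\|\nabla Q\|\le C\beta L\varrho\le C/\varrho$. Hence $|\log a_i|\le Cd_i$ on $N$, which gives $a_i\ge c$ and $|a_i-1|\le Cd_i$ there. By \eqref{reweight}, $\|y'-\bar w\|\le CD$. Smoothness at $m$ now yields
\[
\max\{F(y),\Theta\}\le\Theta':=F(m)+\ip g{\bar z}+C(\|g\|D+LD^2+L\|\bar z\|^2).
\]

The point $x^+$ is a convex combination of $y$ and the $w_i$ with $i\notin I$. The honest points among the latter have loss at most $\Theta$. With $t_i=\beta(F(w_i)-\Theta)$ and $A=\{i\notin H:t_i>0\}$, convexity gives
\[
F(x^+)\le\Theta'+\frac1\beta\sum_{i\in A}p_it_i .
\]
Let $\omega=\log(1+e(K-h)/Z_0)$. From $u_i\le e^{2-t_i}$ we get $u_i(t_i-\omega)\le e^{1-\omega}$. From $\omega e^\omega\ge e^\omega-1$ we get $(K-h)e^{1-\omega}\le\omega Z_0$. Therefore
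\[
\sum_Au_it_i\le\omega\Big(Z_0+\sum_Au_i\Big)\le\omega\sum_{i=1}^Ku_i .
\]
So $\sum_Ap_it_i\le\omega\le2e^5\log(K/h)$, which proves \eqref{aggineq}. \qed

The last lemma is a standard type of estimate for local SGD \cite{stich,kavg}. We prove the form we need.

\begin{lemma}\label{local}
Under the hypotheses of Theorem \ref{main} or Theorem \ref{general},
\begin{gather}
\frac1h\sum_H\Ex\|z_i\|^2\le C\eta v,\qquad \Var w_i\le C\eta\alpha\sigma^2\quad(i\in H),\label{spread}\\
\|(x-m)/\eta-\nabla F(x)\|\le\min\{1/2,L\eta\}\|\nabla F(x)\|+C\sqrt{T_2},\label{mean}\\
F(m)\le F(x)-\frac\eta4\|\nabla F(x)\|^2+C\eta T_2,\qquad \|g\|^2\le13\|\nabla F(x)\|^2+CT_2.\label{descent}
\end{gather}
Under the moment condition of Theorem \ref{general}, also $\Ex\|z_i\|^{2+\delta}\le C\eta^{2+\delta}M_\delta$.
\end{lemma}
\emph{Proof.} A gradient step on $F_i$ or $F$ is $\ell$-Lipschitz, where $\ell=1$ in the convex case and $\ell=1+L\alpha$ otherwise. In both cases $\ell^E\le e^{1/2}$. Let $x_t$ be the iterates of gradient descent on $F$ from $x$. Then $\|x_t-x\|\le\ell^Et\alpha\|\nabla F(x)\|$ for $t\le E$.

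Let $w_{i,t}$ be the local iterates and $s_t^2=\frac1h\sum_H\Ex\|w_{i,t}-x_t\|^2$. Unbiasedness and Minkowski's inequality give $s_{t+1}^2\le(\ell s_t+\alpha\zeta)^2+\alpha^2\sigma^2$. By induction $s_t\le\ell^t\alpha(t\zeta+\sqrt t\sigma)$, so $s_t^2\le Ct\alpha v$. The first bound in \eqref{spread} follows because $m$ minimizes $\sum_H\Ex\|w_i-\cdot\|^2$. Comparing with gradient descent on $F_i$ instead removes $\zeta$ and gives the second.

Put $\bar g=(x-m)/\eta=\frac1{Eh}\sum_{t<E}\sum_H\Ex\nabla F_i(w_{i,t})$. Then
\[
\|\bar g-\nabla F(x)\|\le\frac LE\sum_{t<E}(\|x_t-x\|+s_t)\le\frac{\ell^EL\eta}2\|\nabla F(x)\|+C\sqrt{T_2},
\]
which implies \eqref{mean}. Since $L\eta\le1$, smoothness gives $F(m)\le F(x)-\frac\eta2\|\nabla F(x)\|^2+\frac\eta2\|\bar g-\nabla F(x)\|^2$ and $\|g\|\le\|\nabla F(x)\|+\|\bar g\|$. Together with \eqref{mean}, these prove \eqref{descent}.

Finally, when $F_i=F$, the distance $\|w_i-x_E\|$ is at most $\ell^E\alpha$ times the sum of the norms of the $E$ gradient errors. Minkowski's inequality gives the moment bound. \qed

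\emph{Proof of Theorem \ref{main}.} It suffices to prove
\begin{equation}\label{onestep}
\Ex F(x^+)\le F(x)-\frac\eta8\|\nabla F(x)\|^2+C\eta\Psi
\end{equation}
and sum over the blocks. Convexity, Lemma \ref{gibbs} with $N=H$, smoothness and \eqref{spread} give
\[
\Ex F(x^+)\le F(m)+CL\eta v+2\eta T_5+\min\{\beta\varepsilon^2,2\varepsilon\}.
\]
With \eqref{descent} and $T_2\le Lv$, this proves \eqref{onestep} if $\beta v>1$ or $\beta\varepsilon>1$.

Otherwise, take $\varrho=(\beta L)^{-1/2}$. Each $d_i\|z_i\|$ is a $3$-Lipschitz function of $w_i$, and the honest submissions are independent. Hence \eqref{spread} gives
\begin{equation}\label{Dmom}
\Ex D\le C\big(\eta v/\varrho+\beta\varepsilon\sqrt{\eta v}\big),\qquad \Var D+\Ex\|\bar z\|^2\le C\eta\alpha\sigma^2/h .
\end{equation}
These two bounds hold for any $\varrho$ when $\beta\varepsilon\le1$. Take expectations in Lemma \ref{agg}, and then use $\Ex\bar z=0$, $L\le1/\eta$ and Young's inequality for the term $\|g\|\Ex D$. We obtain
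\begin{equation}\label{young}
\Ex F(x^+)\le F(m)+\frac\eta{104}\|g\|^2+C\eta\Big(T_1+\frac{(\Ex D)^2}{\eta^2}+T_5\Big).
\end{equation}
Here $(\Ex D)^2/\eta^2\le C\beta v(Lv+\beta\varepsilon^2/\eta)=C(T_3+T_4)$. Inserting \eqref{descent} proves \eqref{onestep}. \qed

\subsection*{B. Proofs of Corollary \ref{rates} and Theorem \ref{general}}
In this section $Z=\max_i\|z_i\|$. If $h=K$ and $\zeta=0$, then $\Ex Z^2\le CK\eta\alpha\sigma^2$ by \eqref{spread}.

\medskip
\emph{Proof of Corollary \ref{rates}.} We always have $\Psi\le3L\eta S+\varepsilon/\eta+T_5$. Substituting the parameters of (ii) in \eqref{sum} proves that part.

For (i), let $w^*$ minimize $F$ and put $X=\|x-w^*\|$. The symbols $O$ and $o$ refer to $r\to\infty$ and are uniform in $x$. We have $\varepsilon=o(\eta^{1/2})$, so $\beta\varepsilon\le1$ for large $r$. By \eqref{mean}, $m=x-\eta\nabla F(x)+O(\eta^2(1+X))$, so $\|m-w^*\|$ and $\|g\|$ are $O(X+\eta^2)$.

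We first estimate the mean of $x^+$. Any two scores differ by at most $2\|g\|Z+LZ^2+2\varepsilon$. Thus
\[
\|x^+-\bar w\|\le Z\sum_i|p_i-1/K|\le CZ\min\{1,\beta(\|g\|Z+LZ^2+\varepsilon)\}\le C\big(\beta\|g\|Z^2+\sqrt{\beta L}Z^2+\beta\varepsilon Z\big).
\]
It follows that $\Ex x^+=x-\eta\nabla F(x)+O(\eta^2X)+o(\eta^{3/2})$.

Next we estimate the variance. Take $\varrho=(\beta L)^{-1/2}$. Let $\mathcal A$ be the event that $\beta(F(m)-F^*)\le1$ and at most one $\|z_i\|$ exceeds $\varrho$. On $\mathcal A$, the numbers $a_i=e^{-\beta(\hat F_i-F(m))}$ are at most $e^2$. Also $\|g\|^2\le2L/\beta$, so $|\log a_i|\le2d_i$ whenever $\|z_i\|\le\varrho$. Since $K\ge2$, \eqref{reweight} gives $\|x^+-\bar w\|\le CD$ on $\mathcal A$. Outside $\mathcal A$ we use $\|x^+-\bar w\|\le2Z$ and
\[
\Ex[Z^2\mathbf 1_{\mathcal A^c}]\le\beta(F(m)-F^*)\Ex Z^2+\sum_{i\ne j}\Ex\|z_i\|^2\,\mathbb P(\|z_j\|>\varrho)=O(\eta^2X^2+\eta^4).
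\]
With \eqref{Dmom}, this gives $\Var x^+\le\Ex\|x^+-m\|^2\le C\eta^2S/K+O(\eta^2X^2)+o(\eta^2)$.

Combine the two estimates with $\ip{\nabla F(x)}{x-w^*}\ge F(x)-F^*+\mu X^2/2$ and $X\cdot o(\eta^{3/2})\le\mu\eta X^2/4+o(\eta^2)$. The numbers $A_r=\Ex\|\tw^r-w^*\|^2$ are finite by \eqref{onestep}, and for large $r$ they satisfy
\[
A_r\le(1-\mu\eta_r/2)A_{r-1}-2\eta_r\Ex[F(\tw^{r-1})-F^*]+(CS/K+o(1))\eta_r^2 .
\]
Chung's lemma \cite{chung} states that a nonnegative sequence with $A_r\le(1-a/r)A_{r-1}+(b+o(1))/r^2$ for large $r$, where $a>1$, has $\limsup rA_r\le b/(a-1)$. Since $r\mu\eta_r/2\to6$, we get $\limsup rA_r\le CS/(\mu^2K)$. Summing the recursion over $R<r\le2R$ now gives
\[
\sum_{r=R}^{2R-1}\Ex[F(\tw^r)-F^*]\le \frac{CS}{\mu K}+o(1).
\]
Divide by $R$ and use convexity. \qed

\emph{Proof of Theorem \ref{general}.} A common shift of the scores leaves the weights unchanged, so we may assume $G(m)=F(m)$. Then $|\hat F_i-F(w_i)|\le\varepsilon+\Gamma\|z_i\|$. Smoothness at $m$ gives $F(x^+)\le\sum_ip_iF(w_i)+LZ^2$. Lemma \ref{gibbs}, with $N$ the set of all workers and $\varepsilon'=\varepsilon+\Gamma Z$, then gives
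\begin{equation}\label{rough}
F(x^+)\le F(m)+\ip g{\bar z}+2\Lambda Z^2+2\beta\varepsilon^2 .
\end{equation}
Taking expectations and using \eqref{descent} proves \eqref{onestep} with $\Psi$ as in \eqref{crude}.

For \eqref{fine}, put $\varrho=\frac12(\beta\Lambda)^{-1/2}$ and $\tilde F=F+\frac L2\|\cdot-m\|^2$. The function $\tilde F\ge F$ is convex, has $2L$-Lipschitz gradient, and has the same value and gradient as $F$ at $m$. If $Z\le\varrho$, then
\[
\beta|\hat F_i-\tilde F(w_i)|\le\beta\varepsilon+(\beta\Gamma+\beta L\varrho/2)\|z_i\|\le d_i .
\]
So Lemma \ref{agg} applies to $\tilde F$ and yields \eqref{aggineq} for $F$. If $Z>\varrho$, we use \eqref{rough} and $\beta\varepsilon^2\le1/\beta\le4\Lambda Z^2$. Thus \eqref{aggineq} always holds with the extra term $10\Lambda Z^2\mathbf 1_{\{Z>\varrho\}}$. By Lemma \ref{local}, the expectation of this term is at most $CK\Lambda\varrho^{-\delta}\eta^{2+\delta}M_\delta$, and \eqref{young} holds with this quantity added. By \eqref{Dmom}, $(\Ex D)^2/\eta^2\le C(\beta\Lambda\alpha^2\sigma^4+\beta^2\varepsilon^2\sigma^2/E)$. Inserting \eqref{descent} proves \eqref{onestep} with $\Psi$ as in \eqref{fine}. \qed

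\subsection*{C. Proofs of Theorem \ref{lower} and Proposition \ref{slow}}
\emph{Proof of Theorem \ref{lower}.} Replacing $L$ by $L/2$ changes $\Psi$ by at most a factor of four, so we assume $L\eta\le1/2$. Then $\rho:=(1-L\alpha)^E\ge1-L\eta\ge1/2$. Here $v=\alpha\sigma^2$. It suffices to give, for each nonzero $T_j$, an instance with long-run error at least $cT_j$. Unless stated otherwise, all $K$ workers follow the protocol, the scores are exact, and $\tw^0=0$.

In every instance, \eqref{onestep} and strong convexity show that $\Ex|\tw^r|^2$ is bounded. Hence
\begin{equation}\label{balance}
\frac1R\sum_{r=1}^R\Ex[\tw^r-\tw^{r-1}]\to0 .
\end{equation}

\emph{The term $T_3$.} Let $F(w)=Lw^2/2$, $q=L\eta\theta/100$ and $\gamma=\sqrt{q\sigma^2/E}$. Let $\xi=\gamma(1-EB\chi/q)$, where $\chi$ is Bernoulli with mean $q/(EB)$. Then $\Ex\xi=0$ and $\Ex\xi^2\le\gamma^2EB/q=M$. The submissions are $w_i=y-J_i$, where $y=\rho x+(1-\rho)\gamma/L$ and the $J_i\ge0$ are iid with mean $(1-\rho)\gamma/L$. Each $J_i$ is nonzero with probability at most $q\le1/200$, and in that case $J_i\ge\eta\gamma/(2q)\ge4\gamma/L$.

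Start at $\gamma/L$. Then $x\le\gamma/L$ and $y\le\gamma/L$ in every block. For $J_i\ne0$ we therefore have
\[
\beta(F(w_i)-F(y))=\frac{\beta L}2J_i(J_i-2y)\ge\frac{\beta LJ_i^2}4\ge\frac{\beta L\eta\alpha\sigma^2}{16q}\ge6 .
\]
If also at least half of the other $J_j$ vanish, then $p_i\le4e^{-6}/K$. By Chebyshev's inequality, this condition on the others fails with probability at most $q/((K-1)(1/2-q)^2)\le10q/K$. Thus $\Ex[p_i\mid J_i]\le1/(2K)$ when $J_i\ne0$, and
\[
\Ex[x^+\mid x]=y-\sum_i\Ex[p_iJ_i]\ge\rho x+(1-\rho)\frac\gamma{2L}.
\]
By induction $\Ex\tw^r\ge\gamma/(2L)$, so $\Ex|F'(\tw^r)|^2\ge\gamma^2/4=T_3/400$.

\medskip
\emph{The term $T_5$.} Let $F(w)=\mu w^2/2$ with $\mu\le L$ small, and use no noise. For $x\ge0$ the honest workers submit $y=(1-\mu\alpha)^Ex$. Let $\tau=1+\log(K/h)$. The $K-h$ attackers submit $w=\sqrt{y^2+2\tau/(\beta\mu)}$. Their total weight is
\[
\lambda=\frac{(K-h)e^{-\tau}}{h+(K-h)e^{-\tau}}\ge\frac{K-h}{4K}.
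\]
Since $(1-e^{-t})(1+t)\ge t$ for $t\ge0$, we have $\lambda\tau\ge\frac14\log(K/h)$.

Put $\gamma=\sqrt{\lambda\tau/(2\beta\eta)}$, choose $\mu$ with $2\mu\tau/\beta\le3\gamma^2$, and start at $x=\gamma/\mu$. At this point $\mu w\le2\gamma$, so
\[
x^+-y=\frac{2\lambda\tau}{\beta\mu(w+y)}\ge\frac{\lambda\tau}{2\beta\gamma}=\eta\gamma\ge x-y .
\]
The map $x\mapsto x^+$ is increasing on $[0,\infty)$, so all iterates are at least $\gamma/\mu$. Thus $|F'(\tw^r)|^2\ge\gamma^2\ge T_5/8$.

\medskip
\emph{The term $T_1$.} If $\beta\alpha\sigma^2\ge1/h$, then $T_3\ge T_1$. If $\beta\alpha\sigma^2<1/h$ and $h<K$, then $\log(K/h)\ge1/(2h)$ gives $T_5\ge T_1$. It remains to treat $h=K$ and $\beta\alpha\sigma^2<1/K$.

Take $F(w)=Lw^2/2$ and $\xi\sim\mathcal N(0,M)$. The $z_i$ are iid Gaussian with variance $s^2\in[\eta\alpha\sigma^2/4,\eta\alpha\sigma^2]$. Hence $\bar w=\rho x+\bar z$ is independent of the residuals $\tilde z_i=z_i-\bar z$. We have $x^+=\bar w+\sum_ip_i\tilde z_i$ with $p_i\propto\exp(-\beta L(\bar w\tilde z_i+\tilde z_i^2/2))$. So
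\[
\frac{\partial x^+}{\partial\bar w}=1-\beta L\Big(\sum_ip_i\tilde z_i^2-\big(\sum_ip_i\tilde z_i\big)^2\Big)\ge1-\beta L\sum_i\tilde z_i^2 .
\]
Therefore $\Ex[x^+\mid\bar w]$ is a function of $\bar w$ with slope at least $1-\beta LKs^2\ge1-L\eta$. For the unconditional variances this gives
\[
\Var x^+\ge(1-L\eta)^2\Var\bar w\ge(1-L\eta)^4\Var x+\frac{s^2}{4K}.
\]
Thus $\liminf\Var\tw^r\ge s^2/(16KL\eta)$, and the long-run error is at least $T_1/64$.

\medskip
\emph{The term $T_4$.} Let $F(w)=\mu w^2/2$ with $\mu\le L$ small. Use Gaussian noise with batch variance $\theta/(\beta\alpha)\le\sigma^2$. Then $m=(1-\mu\alpha)^Ex$, and the $z_i$ are iid Gaussian with variance $s^2\in[\eta\theta/(4\beta),\eta\theta/\beta]$. Let $\hat F_i=F(w_i)-\varepsilon\operatorname{clip}(z_i/s)$, where clip is the projection onto $[-1,1]$. Then $p_i\propto e^{\varphi(z_i)}$ with
\[
\varphi(z)=\beta\varepsilon\operatorname{clip}(z/s)-\beta\mu mz-\beta\mu z^2/2 .
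\]
Put $P=\sum_i\Ex[p_i(1-p_i)\mathbf 1_{\{|z_i|<s\}}]$. Gaussian integration by parts and $\beta s^2\le\eta$ give
\[
\Ex\sum_ip_iz_i=s^2\sum_i\Ex[p_i(1-p_i)\varphi'(z_i)]\ge\beta\varepsilon sP-\eta\mu(|x|+Ks).
\]
Suppose $\beta\mu|m|s\le1$. Then $|\varphi|\le3$ on $[-s,s]$ and $\Ex e^{\varphi(z_i)}\le e^3$. For $i\ne j$ and $|z_i|,|z_j|<s$, Jensen's inequality gives $\Ex[p_ip_j\mid z_i,z_j]\ge e^{-12}/K^2$. Summing over ordered pairs shows $P\ge c_1$ for a universal $c_1\in(0,1)$. If instead $\beta\mu|m|s>1$, then $\beta\varepsilon s\le s\le\eta\mu|x|$. In both cases, using $|m-x|\le\eta\mu|x|$,
\[
\Ex[x^+-x\mid x]\ge c_1\beta\varepsilon s-3\eta|F'(x)|-\eta\mu Ks .
\]
Choose $\mu$ with $\eta\mu K\le c_1\beta\varepsilon/2$. By \eqref{balance} and the Cauchy--Schwarz inequality, the long-run error is at least $c(\beta\varepsilon s/\eta)^2\ge cT_4$.

\medskip
\emph{The term $T_2$.} Let $E\ge2$ and $s=\alpha\sigma\sqrt E$. Following \cite{woodworth,glasgow}, take $\xi\sim\mathcal N(0,M)$, and let $F(w)=Lw^2/4$ for $w\ge0$ and $F(w)=Lw^2/2$ for $w<0$. The local iterates satisfy
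\[
\Ex w_{i,t+1}=(1-\tfrac34L\alpha)\Ex w_{i,t}+\tfrac14L\alpha\Ex|w_{i,t}| .
\]
The mean $u$ of the first $t\ge1$ batch noises has law $\mathcal N(0,\sigma^2/t)$ and is independent of their residuals. Given the residuals, $w_{i,t}$ increases in $u$ with slope at least $t\alpha/2$. By symmetry,
\[
\Ex|w_{i,t}|\ge\tfrac12\Ex|w_{i,t}(u)-w_{i,t}(-u)|\ge c\alpha\sigma\sqrt t .
\]
Solving the recursion gives $m\ge x-L\eta|x|+c_2L\eta s$ for a universal $c_2\in(0,1)$. If $\beta\alpha\sigma^2>(c_2/12)^2L\eta$, then $T_3\ge cT_2$ and we are done. We may therefore assume $3\sqrt{\beta L}\,s\le c_2L\eta/4$.

Put $Y^2=\frac1K\sum_iw_i^2$. We claim that $|x^+-\bar w|\le3\sqrt{\beta L}Y^2$. If $\beta LY^2\le1$, then $F\ge0$ and Jensen's inequality give $Kp_i\le e^{\beta LY^2/2}\le1+\beta LY^2$. Hence $K\sum_i(p_i-1/K)^2\le\beta LY^2$, and the claim follows by Cauchy--Schwarz. If $\beta LY^2>1$, then convexity and Lemma \ref{gibbs} give $L|x^+|^2/4\le F(x^+)\le LY^2/2$. Hence $|x^+-\bar w|\le3Y$, and the claim follows again.

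Gradient steps are nonexpansive and fix $0$, so $\Ex Y^2\le x^2+s^2$. Consequently
\[
\Ex[x^+-x\mid x]\ge L\eta\Big(c_2s-|x|-\frac{c_2(x^2+s^2)}{4s}\Big)\ge L\eta\Big(\frac{c_2s}2-\frac{Cx^2}s\Big).
\]
By \eqref{balance} and $|F'(x)|\ge L|x|/2$, the long-run error is at least $cL^2s^2\ge cT_2$. \qed

\emph{Proof of Proposition \ref{slow}.} Fix a smooth even function $\psi$ with values in $[0,1]$, equal to $1$ on $[-1,1]$ and supported in $(-2,2)$. Put $\tau=\beta^{-1}\log(K-1)$ and
\[
F(w)=(\tau+\lambda w^2/2)\,\psi(w/a).
\]
Then $|F''|\le C(\lambda+\tau/a^2)\le L$ for $\lambda=cL$ with $c$ small and for $a$ large. Start at $0$, so that $\Delta=\tau$. Let $\xi=\pm2a/\alpha$ with probability $q/2$ each and $\xi=0$ otherwise, where $q=\alpha^2M/(4a^2)$. Enlarge $a$ so that $KRq\le1/2$.

For $0\le j<r$, consider the event that exactly one sample in the first $r$ blocks is nonzero and that it occurs in block $r-j$. These events are disjoint, and each has probability $Kq(1-q)^{Kr-1}\ge Kq/2$. In that block, one worker submits $\pm2a$, with loss $0$, and the others submit $0$, with loss $\tau$. The first worker receives weight exactly $1/2$, so the aggregate is $\pm a$. It follows that $|\tw^r|=(1-\lambda\alpha)^ja$. Hence, for $1/(L\alpha)\le r\le R$,
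\[
\Ex|F'(\tw^r)|^2\ge\frac{Kq}2\lambda^2a^2\sum_{j<r}(1-\lambda\alpha)^{2j}\ge cKL\alpha M .
\]
This is the claimed bound. \qed

\end{document}
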